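# How Much Diversity Survives an Unknown Budget?

Claude

*Autonomous unpublished manuscript*

## Abstract

Items are selected one at a time and irrevocably, to maximize an additive utility plus a monotone submodular diversity score. The process may be stopped at any of $m$ given budgets. We compete with the best set for the realized budget, counting all of its utility and a fraction $\alpha$ of its diversity. How large can $\alpha$ be if regret is to stay sublinear? We show that the answer is exactly $\frac12+\frac1{2m}$. For polynomial-time algorithms it is exactly $b_m$ unless NP = RP, where $b_1=1-1/e$ and $b_{m+1}=1-b_me^{1/b_m-2}$. This extends the optimal single-budget guarantee of Sviridenko, Vondrák and Ward to every fixed number of budgets. Both thresholds persist when the utility is learned from noisy feedback, and both tend to $1/2$. Consequently, GP-Select with its diversity weight halved achieves the best possible fraction among all algorithms that do not know their budget, whatever their running time.

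## 1. INTRODUCTION

Picture a laboratory that tests candidate designs one after another and wants a portfolio that is both good and varied. Its funding may end at any of several review dates. Since a test cannot be undone, the portfolios it holds on those dates are nested. How much does this cost?

Vanchinathan et al. [17] model such selection as Adaptive Valuable Item Discovery (AVID). The objective is an unknown additive utility $f$ plus a known submodular diversity score $D$. With unit costs, their algorithm GP-Select never consults the budget, and its guarantees hold for all budgets at once. Without diversity, it competes with the full optimum. With any diversity term, however small, their guarantee drops to $1-1/e$ of the *entire* optimum, utility included.

For a single known budget, the utility need not be discounted. One can efficiently obtain $f(O)+(1-1/e)D(O)$ against every feasible set $O$ [16]. The algorithms that achieve this use the budget from their first step. We ask what fraction of $D(O)$ can be guaranteed, on top of all of $f(O)$, when one sequence must serve $m$ budgets.

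We determine this fraction for every $m$, with and without limits on computation.

| Number of budgets | 1 | 2 | 3 | 4 | $m$ | all |
|---|---|---|---|---|---|---|
| Unlimited time | 1 | 3/4 | 2/3 | 5/8 | $\frac12+\frac1{2m}$ | 1/2 |
| Polynomial time | 0.632 | 0.584 | 0.562 | 0.549 | $b_m=\frac12+\frac{1+o(1)}{4m}$ | 1/2 |

To our knowledge, only the first column and the attainability of $1/2$ for known $f$ [14] were previously established. Our main tool turns $m$ arbitrary solutions into a nested chain. It preserves a weighted average of their utilities exactly, and it loses no more diversity than the worst case forces.

## 2. UNCERTAIN BUDGETS: PRELIMINARIES

Let $\mathbf V$ be a set of $n$ items with utility $f:\mathbf V\to\mathbb R_{\ge0}$, and write $f(S)=\sum_{v\in S}f(v)$. An algorithm selects distinct items $v_1,v_2,\dots$, and $S_t=\{v_1,\dots,v_t\}$. Items have unit cost, except in Section 3.

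**Diversity.** The function $D$ is monotone and submodular, has $D(\emptyset)=0$, and is available through a value oracle. Write $\Delta(v\mid S)=D(S\cup\{v\})-D(S)$. The objective is
$$F(S)=f(S)+D(S).$$
The weights $1-\lambda$ and $\lambda$ of [17] are absorbed into $f$ and $D$. In Sections 4 and 5 we scale so that $F(\{v\})\le1$ for every item.

**Regret.** For $\alpha\ge 0$ and a budget $B\le n$, define
$$T_\alpha(B)=\max_{|O|\le B}\{f(O)+\alpha D(O)\},\qquad R^\alpha_B=T_\alpha(B)-F(S_B).$$
We seek the largest $\alpha$ for which $R_B^\alpha\le o(B)$ can be guaranteed at all the budgets in question.

**Regularity Assumptions.** When $f$ is unknown, selecting $v_t$ reveals $f(v_t)$ plus conditionally $\hat\sigma$-sub-Gaussian noise. We assume $\|f\|_\kappa\le L$ for a kernel with $\kappa(v,v)\le1$ and Gram matrix $\mathbf K$. Let $\mu_t$ and $\sigma_t^2$ be the Gaussian process posterior mean and variance for noise variance $\hat\sigma^2$. Put
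$$C_{\mathbf K}=\tfrac12\log\det(\mathbb I+\hat\sigma^{-2}\mathbf K),\quad C_1=\frac8{\log(1+\hat\sigma^{-2})},\quad \beta^{1/2}=L+\sqrt{2C_{\mathbf K}+2\log(1/\delta)}.$$
We use two standard facts about any adaptively chosen sequence of distinct items. By [1, Theorem 2], with probability at least $1-\delta$,
$$|f(v)-\mu_t(v)|\le\beta^{1/2}\sigma_t(v)\quad\text{for all }t\text{ and }v.\tag{1}$$
By [15, Lemma 5.3 and the proof of Lemma 5.4],
$$4\sum_t\sigma_{t-1}^2(v_t)\le C_1C_{\mathbf K}.\tag{2}$$

## 3. THE ARBITRARY BUDGET CASE

We begin with an algorithm that knows nothing about its budget. Here items may have costs $c_v>0$, and $C(S)=\sum_{v\in S}c_v$. We give diversity half its true weight in the GP-Select rule:
$$v_t=\arg\max_{v\notin S_{t-1}}\frac{\mu_{t-1}(v)+\beta^{1/2}\sigma_{t-1}(v)+\frac12\Delta(v\mid S_{t-1})}{c_v}.\tag{3}$$
In the notation of [17], this means running the rule with $\lambda/(2-\lambda)$ in place of $\lambda$. The halving is due to Nikolakaki, Ene and Terzi [14], who used it for a known submodular function minus a known linear one. Our first theorem adapts their guarantee to AVID.

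**Theorem 1.** *With probability at least $1-\delta$, rule (3) satisfies, for every $t$ and every $O$ with $C(O)\le C(S_t)$,*
$$F(S_t)\ge f(O)+\tfrac12D(O)-\sqrt{C_1t\beta C_{\mathbf K}}.$$
*In particular, with unit costs, $R_B^{1/2}\le\sqrt{C_1B\beta C_{\mathbf K}}$ for all $B$.*

All proofs are in the Appendix.

**Interpretation of the Theorem.** This benchmark exceeds $(1-1/e)F(O)$ whenever utility makes up more than $1-2/e\approx26\%$ of $F(O)$. The change of weight matters. With the original weight, the greedy rule can have linear $\alpha$-regret for any given $\alpha>0$, even when $f$ is known. An example follows the proof of Theorem 2(b).

## 4. SELECTING FOR $m$ BUDGETS

Now suppose that we are given budgets $1\le B_1<\dots<B_m\le n$. Assume for the moment that $f$ is known.

**Theorem 2.** *Let $a_m=\frac12+\frac1{2m}$.*

*(a) Every instance has an ordering with $R^{a_m}_{B_l}\le c\sqrt{B_l\log(2m)}$ for all $l\le m$, where $c$ is an absolute constant.*

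*(b) For every $\alpha>a_m$ there is an integer $M$ with the following property. For every $B_1$, there is an instance with a coverage function $D$ and budgets $B_l=M^{l-1}B_1$ in which every ordering has*
$$\max_{l\le m}R^\alpha_{B_l}\ge(\alpha-a_m)B_1/4.$$

**Interpretation of the Theorem.** Since $M$ does not depend on $B_1$, the regret in (b) is linear in every budget. The bound applies to every ordering, so it holds on every run of a randomized algorithm. Taking $m$ large shows that the factor $1/2$ in Theorem 1 cannot be improved.

The obstruction is not statistical. In these instances $f$ is constant on each of $m$ known groups of items. For the kernel that indicates a common group, $L\le\sqrt m$ and $C_{\mathbf K}=O(m\log B_m)$.

The instances offer the same diversity $m$ times. Each offer sacrifices less utility than the previous one, but needs many more items. Doing well at a small budget forces the algorithm to buy diversity that a larger budget could have obtained more cheaply.

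For (a), we treat the budget as random, with distribution $w$. Each item receives inclusion probabilities that increase with the budget. Their $w$-average equals the probability that the item belongs to the benchmark set, so average utility is preserved however the benchmark sets overlap. A fixed point argument then gives every set the right size, and chooses $w$ so that the average guarantee holds at each budget separately.

## 5. POLYNOMIAL-TIME SELECTION

Theorem 2(a) starts from optimal sets, which are NP-hard to find. A $p$-fraction of an optimal set closes a fraction $\varphi(p)=p$ of the gap to that set's diversity. An efficiently computable substitute closes only $\varphi(p)=1-e^{-p}$. Both thresholds come from one recursion:
$$\alpha_1=\varphi(1),\qquad\alpha_{r+1}=\min_{0\le p\le1}\bigl\{\varphi(p)+(1-\varphi(p))(1-p)\,\alpha_r\bigr\}.\tag{4}$$
For $\varphi(p)=p$, the minimum is $1-1/(4\alpha_r)$, so $\alpha_r=a_r$. For $\varphi(p)=1-e^{-p}$, it is attained at $p=2-1/\alpha_r$, so $\alpha_r=b_r$, where
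$$b_1=1-1/e,\qquad b_{r+1}=1-b_r\,e^{1/b_r-2}.$$
This last map is increasing on $[\frac12,1]$, fixes $\frac12$, and lies below the identity elsewhere on that interval. It sends $\frac12+x$ to $\frac12+x-4x^2+O(x^3)$. Hence $b_m$ decreases to $\frac12$, with $b_m-\frac12\sim\frac1{4m}$.

**Theorem 3.** *Fix $m$.*

*(a) There is a randomized polynomial-time algorithm whose ordering satisfies, for an absolute constant $c$ and every $\delta\in(0,1)$,*
$$\Pr\Bigl\{R^{b_m}_{B_l}\le c\sqrt{B_l\log(2m/\delta)}\ \ \forall l\le m\Bigr\}\ge1-\delta.$$

*(b) Let $\alpha>b_m$ and $r(B)=o(B)$. Unless NP = RP, no randomized polynomial-time algorithm guarantees $\mathbb E\,R^\alpha_{B_l}\le r(B_l)$ for all $l\le m$, even when $D$ is an explicitly given coverage function.*

Integrating the tail in (a) gives expected regret $O(\sqrt{B_l\log(2m)})$. Thus $b_m$ is the threshold both in expectation and with high probability.

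**Unknown Utility.** A short exploration phase removes the assumption that $f$ is known.

**Corollary 4.** *Under the regularity assumptions, for every integer $1\le N\le B_1$ there is an algorithm that, with probability at least $1-2\delta$, has*
$$R^\alpha_{B_l}\le c\sqrt{B_l\log(2m/\delta)}+3N+B_l\sqrt{C_1\beta C_{\mathbf K}/N}\qquad\forall l\le m.$$
*Here $\alpha=a_m$, or $\alpha=b_m$ in polynomial time for fixed $m$.*

If $\beta C_{\mathbf K}=o(B_1)$, the choice $N\approx B_1^{2/3}(\beta C_{\mathbf K})^{1/3}$ makes the average regret vanish at every budget.

## 6. RELATED WORK

**Discovery without replacement** is the setting of [17], which builds on GP-UCB [15]. Gaucher [11] and Xu et al. [18] give further regret bounds for purely additive objectives. There the optimal sets are already nested, so the conflict studied here does not arise.

**Submodular plus linear maximization** for one budget was settled by Sviridenko, Vondrák and Ward [16]. Feldman [10] and Harshaw et al. [12] gave simpler algorithms. Our Theorem 3 recovers their constant at $m=1$, up to the additive term. The rule of [14] was introduced as a faster alternative with the weaker constant $1/2$. Theorem 2 shows that this constant is optimal for any rule that ignores the budget.

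**Incremental maximization** [2] asks for one ordering whose prefixes all approximate the optimum. For monotone submodular objectives, Bienkowski et al. [3] obtain competitive ratio about $1.373$ and a deterministic lower bound of $1.25$. Such ratios discount the whole objective, so they do not determine the thresholds above.

**Hardness constructions.** Our falling prices resemble those of one-way trading [6], although here all prices are known in advance. Kapralov, Post and Vondrák [13] combined a staged construction with Feige's coverage instances [8] to prove a barrier of $1/2$ for online welfare maximization. Theorem 3(b) is in the same spirit, and uses the form of Feige's theorem proved in [7].

**Relaxation and rounding.** We use the sampling inequality of Feige, Mirrokni and Vondrák [9], the linear upper bounds and Poisson argument of Calinescu et al. [4], and the concentration bound of Chekuri, Vondrák and Zenklusen [5].

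## 7. CONCLUSIONS

We determined how much diversity one sequence of selections can guarantee at $m$ budgets when utility is counted in full. Computation and knowledge of the budget both help, but the advantage of either disappears as $m$ grows, and GP-Select with a halved diversity weight becomes optimal.

The thresholds are worst cases over all monotone submodular $D$ and all lists of budgets. Particular scores, such as the log-determinant, or closely spaced budgets may allow more. Our polynomial-time algorithm takes $n^{O(m)}$ steps and is not meant to be practical. We leave open the threshold for computationally unlimited algorithms that need only succeed in expectation at each budget.

## Appendix

### Proof of Theorem 1

Assume (1), and fix $t$ and $O$. Let $G_s$ be the numerator of (3) for the item chosen at step $s$. Put
$$\rho=\max_{v\notin S_t}\frac{f(v)+\frac12\Delta(v\mid S_t)}{c_v}\ge0,$$
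with $\rho=0$ if $t=n$. For $s\le t$, (1) gives $G_s\ge f(v_s)$. Every item outside $S_t$ was available at step $s$, so (1) and submodularity also give $G_s\ge\rho\,c_{v_s}$.

Use the first bound on $S_t\cap O$ and the second on $S_t\setminus O$. Since $C(S_t\setminus O)\ge C(O\setminus S_t)$,
$$\sum_{s\le t}G_s\ge f(O\cap S_t)+\rho\,C(O\setminus S_t)\ge f(O)+\tfrac12\sum_{v\in O}\Delta(v\mid S_t)\ge f(O)+\tfrac12\bigl(D(O)-D(S_t)\bigr).$$
On the other hand, (1), (2) and the Cauchy–Schwarz inequality give
$$\sum_{s\le t}G_s\le f(S_t)+\tfrac12D(S_t)+\sqrt{C_1t\beta C_{\mathbf K}}.$$
Combining the two displays proves the theorem. ∎

### Proof of Theorems 2(a) and 3(a)

We treat together the *exact case* $\varphi(p)=p$ and the *efficient case* $\varphi(p)=1-e^{-p}$. Let $\alpha_r$ be given by (4), and put $\alpha=\alpha_m$. Taking $p=0$ in (4) shows that $\alpha_r$ is nonincreasing. Let $T_i=T_\alpha(B_i)$, attained by a set $O_i$ of size exactly $B_i$.

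For $x\in[0,1]^{\mathbf V}$, write $|x|=\sum_vx(v)$ and $f(x)=\sum_vx(v)f(v)$. Let $\bar D(x)$ be the expected value of $D$ on a set containing each $v$ independently with probability $x(v)$. The function $\bar D$ is nondecreasing. Let $\mathcal P_i=\{x\in[0,1]^{\mathbf V}:|x|=B_i\}$.

The first lemma provides one target for each budget.

**Lemma 1.** *There are $X_i\in\mathcal P_i$ and $d_i\in[0,n]$ with $f(X_i)+\alpha d_i\ge T_i-5$ such that $\bar D(x^y)\ge\Psi(y)$ for all $y\in[0,1]^m$, where*
$$x^y(v)=1-\prod_i\bigl(1-\varphi(y_iX_i(v))\bigr),\qquad\Psi(y)=\int_0^\infty\Bigl(1-\prod_{i:\,d_i>t}(1-\varphi(y_i))\Bigr)dt.$$
*In the exact case the $X_i$ are 0/1 vectors. In the efficient case the $X_i$ and $d_i$ can be computed in polynomial time, with failure probability at most $e^{-n}$.*

**Proof.** The quantity $\Psi(y)$ is the expected largest $d_i$ in a random set of indices containing each $i$ independently with probability $\varphi(y_i)$, where the empty set counts as zero. Start at $y=0$ and switch on the coordinates in order of increasing $d_i$. Switching on $y_i$ changes the current value $\psi$ of $\Psi$ to
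$$(1-\varphi(y_i))\,\psi+\varphi(y_i)\,d_i.\tag{5}$$
This expression is nondecreasing in $\psi$. It therefore suffices to show that the same step takes a current value $\psi$ of $\bar D(x^y)$ to at least (5).

*Exact case.* Take $X_i=\mathbf 1_{O_i}$ and $d_i=D(O_i)$. The step adds to the current random set $A$ an independent sample of $O_i=\{o_1,o_2,\dots\}$ at rate $y_i$. When $o_j$ is sampled, its gain is at least $\Delta(o_j\mid A\cup\{o_1,\dots,o_{j-1}\})$. Given $A$, the expected total gain is thus at least $y_i(D(A\cup O_i)-D(A))\ge y_i(d_i-D(A))$. This gives (5).

*Efficient case.* Let $A_y$ be the random set with inclusion probabilities $x^y=1-\exp(-\sum_jy_jX_j)$. Define
$$\ell(X,A)=D(A)+\sum_vX(v)\Delta(v\mid A)\in[0,n].$$
Submodularity and monotonicity give $\ell(\mathbf 1_{O_i},A)\ge D(O_i)$ for every $A$. Differentiation gives
$$\frac{\partial}{\partial y_i}\bar D(x^y)=\mathbb E\,\ell(X_i,A_y)-\bar D(x^y).$$
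Hence (5) follows by integration once we ensure that
$$\mathbb E\,\ell(X_i,A_y)\ge d_i\quad\text{for all }i\text{ and all }y\in[0,1]^m.\tag{6}$$

We arrange (6) by a perceptron-type procedure. Start from any $X_i\in\mathcal P_i$ and $\tau_i=n$. In each round, for every $y$ in a grid of mesh $1/(mn^2)$, draw fresh samples of $A_y$, and write $\hat{\mathbb E}_y$ for their average. Look for a pair $(i,y)$ with
$$f(X_i)+\alpha\,\hat{\mathbb E}_y\,\ell(X_i,A)<\tau_i-1.$$
If there is none, stop. Otherwise let $h(v)=f(v)+\alpha\,\hat{\mathbb E}_y\,\Delta(v\mid A)\in[0,1]$. Replace $X_i$ by the Euclidean projection of $X_i+h/n$ onto $\mathcal P_i$, and lower $\tau_i$ by $1/n^2$.

If $\tau_i\le T_i$ at an update, then $\langle h,\mathbf 1_{O_i}-X_i\rangle\ge1$. Since $\|h\|^2\le n$, the update lowers $\|X_i-\mathbf 1_{O_i}\|^2$ by at least $1/n$. This squared distance is at most $n$, so there are at most $n^2$ such updates for each $i$. Consequently $\tau_i\ge T_i-2$ throughout, and the procedure stops within $O(mn^3)$ rounds.

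By Hoeffding's inequality, polynomially many samples make every tested average accurate to within $1$, except with probability $e^{-n}$. The laws of $A_y$ and $A_{y'}$ have total variation distance at most $n\|y-y'\|_1$. Moving to the nearest grid point therefore changes $\mathbb E\,\ell(X_i,A_y)$ by at most $1$. At termination,
$$f(X_i)+\alpha\,\mathbb E\,\ell(X_i,A_y)\ge\tau_i-3\quad\text{for all }i,y.$$
The choice $d_i=\max\{0,(\tau_i-3-f(X_i))/\alpha\}$ satisfies (6), and $f(X_i)+\alpha d_i\ge T_i-5$. ∎

Now fix a probability vector $w$ with positive entries, and let $W_l=\sum_{j\ge l}w_j$. A *profile* for target $i$ is a sequence satisfying
$$0\le y_{i1}\le\dots\le y_{ii}=\dots=y_{im},\qquad\sum_lw_ly_{il}=w_i.$$
Its entries are at most $w_i/W_i\le1$. One can read $y_{il}$ as the fraction of target $i$ selected by budget $B_l$. Write $y^l=(y_{1l},\dots,y_{ml})$.

**Lemma 2.** *For any profiles, $\sum_lw_l\Psi(y^l)\ge\alpha\sum_iw_id_i$.*

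**Proof.** For nonempty $I\subseteq\{1,\dots,m\}$, we show that
$$\Phi(I):=\sum_lw_l\Bigl(1-\prod_{i\in I}(1-\varphi(y_{il}))\Bigr)\ge\alpha_{|I|}\,w(I),$$
where $w(I)=\sum_{i\in I}w_i$. The lemma follows by taking $I=\{i:d_i>t\}$ and integrating over $t$.

Every profile for $i$ is a convex combination of the step profiles $y_{il}=(w_i/W_j)\mathbf 1[l\ge j]$ with $j\le i$. The function $\Phi$ is concave in each profile separately. We may thus assume that each $i$ has a step profile, with its step at some $j(i)\le i$.

We use induction on $|I|$. For $I=\{i\}$ and $j=j(i)$, concavity gives $\Phi(I)=W_j\varphi(w_i/W_j)\ge\varphi(1)w_i$.

Let $|I|=r+1$. Choose $i\in I$ with the smallest step position $j=j(i)$, and put
$$p=w_i/W_j,\qquad z=w(I\setminus\{i\})/W_j.$$
All indices in $I$ are at least $j$, so $p+z\le1$. By the induction hypothesis,
$$\Phi(I)=W_j\varphi(p)+(1-\varphi(p))\,\Phi(I\setminus\{i\})\ge W_j\bigl[\varphi(p)+(1-\varphi(p))\alpha_rz\bigr].$$
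We need the bracket to be at least $\alpha_{r+1}(p+z)$. Both expressions are affine in $z\in[0,1-p]$. At $z=0$ the inequality follows from $\varphi(p)\ge\varphi(1)p\ge\alpha_{r+1}p$. At $z=1-p$ it follows from (4). ∎

The next lemma builds a family of fractional chains. The parameter $\theta_l$ controls how much of the later targets is brought forward to budget $B_l$ or earlier.

**Lemma 3.** *For every $\theta\in[0,1]^{m-1}$ there are profiles and vectors $Z_1\le\dots\le Z_m$ in $[0,1]^{\mathbf V}$, all continuous in $(w,\theta)$, such that:*

*(i) $\sum_lw_lZ_l=\sum_lw_lX_l$;*

*(ii) $\bar D(Z_l)\ge\Psi(y^l)$ for all $l$;*

*(iii) if $\theta_l=0$, then $\sum_{j>l}w_jZ_j\ge\sum_{j>l}w_jX_j$;*

*(iv) if $\theta_l=1$, then $Z_l=Z_{l+1}$.*

**Proof.** Call $u\in\mathbb R^m_{\ge0}$ a *load* if $\sum_{j\ge l}u_j\le W_l$ for all $l$. For a load, define
$$q_j(u)=\frac{u_j}{W_j-\sum_{k>j}u_k}\in[0,1],\qquad z_l(u)=1-\prod_{j\le l}(1-q_j(u)).$$
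The denominator is at least $w_j$. Backward induction on $k$ gives
$$\sum_{l\ge k}w_l\prod_{j=k}^l(1-q_j(u))=W_k-\sum_{j\ge k}u_j.$$
Indeed, by the induction hypothesis the left side equals $(1-q_k(u))(W_k-\sum_{j>k}u_j)$. It follows that
$$\sum_{l\ge k}w_lz_l(u)\ge\sum_{j\ge k}u_j,\quad\text{with equality for }k=1.\tag{7}$$

Set $\theta_0=0$. Define vectors $\omega_i$ by
$$\omega_{ij}=w_i(1-\theta_{j-1})\prod_{k=j}^{i-1}\theta_k\quad(j\le i),\qquad\omega_{ij}=0\quad(j>i).$$
Telescoping gives $\sum_j\omega_{ij}=w_i$. Hence every combination of the $\omega_i$ with coefficients in $[0,1]$ is a load. Put
$$u^v=\sum_iX_i(v)\,\omega_i,\qquad Z_l(v)=z_l(u^v).$$

The equality in (7) gives (i). If $\theta_l=0$, each $\omega_i$ with $i>l$ is supported on indices $j>l$, so (7) with $k=l+1$ gives (iii). If $\theta_l=1$, then $u^v_{l+1}=0$, which gives (iv).

For (ii), by Lemma 1 it suffices to find profiles with $Z_l\ge x^{y^l}$.

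In the exact case take $y_{il}=z_l(\omega_i)$, which is a profile by (7). Comparing denominators gives $q_j(u^v)\ge\sum_{i:v\in O_i}q_j(\omega_i)$. Hence
$$1-q_j(u^v)\le\prod_{i:v\in O_i}(1-q_j(\omega_i)).$$
Multiplying over $j\le l$ yields $1-Z_l(v)\le\prod_{i:v\in O_i}(1-y_{il})$.

In the efficient case take $y_{il}=\sum_{j\le l}\omega_{ij}/W_j$. This is a profile because $\sum_lw_ly_{il}=\sum_j\omega_{ij}=w_i$. Since $q_j(u^v)\ge u^v_j/W_j$, we get $1-Z_l(v)\le\exp(-\sum_iy_{il}X_i(v))$. ∎

We now choose $w$ and $\theta$. Let $\eta=1/(4mn)$, and let $\mathcal W$ be the set of probability vectors whose entries are all at least $\eta$. Define the surplus at budget $B_l$ by
$$s_l=f(Z_l)+\Psi(y^l)-f(X_l)-\alpha d_l\le2n.$$

**Lemma 4.** *For some $(w,\theta)\in\mathcal W\times[0,1]^{m-1}$, we have $s_l\ge-1$ and $|Z_l|=B_l$ for all $l$.*

**Proof.** Let $E_l=\sum_{j>l}w_j(|Z_j|-B_j)$. Then $E_m=0$, and $E_0=0$ by (i). By (i) and Lemma 2, $\langle w,s\rangle\ge0$ at every $(w,\theta)$. Brouwer's theorem gives a fixed point of the continuous map
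$$(w,\theta)\longmapsto\Bigl(\operatorname{Proj}_{\mathcal W}(w-s),\ \operatorname{Proj}_{[0,1]^{m-1}}\bigl(\theta+(E_1,\dots,E_{m-1})\bigr)\Bigr).$$

At this point, $\langle w',s\rangle\ge\langle w,s\rangle\ge0$ for all $w'\in\mathcal W$. Take $w'$ equal to $\eta$ in every coordinate other than $l$. Then
$$(1-m\eta)s_l\ge-\eta\sum_js_j\ge-\tfrac12,$$
so $s_l\ge-1$.

Also, $E_l<0$ forces $\theta_l=0$, and $E_l>0$ forces $\theta_l=1$. The first possibility contradicts (iii), so all $E_l\ge0$.

Suppose that some $E_l$ is positive. Then there are indices $j<k$ with $E_{j-1}=E_k=0$ and $E_j,\dots,E_{k-1}>0$. By (iv), $Z_j=Z_k$. But the identity $E_{l-1}-E_l=w_l(|Z_l|-B_l)$ gives
$$|Z_j|<B_j<B_k<|Z_k|,$$
a contradiction. So every $E_l$ vanishes, and $|Z_l|=B_l$ for all $l$. ∎

**Finding the parameters.** The formulas in Lemma 3 are explicit, and their denominators are at least $\eta$. For fixed $m$, the functions $s_l$ and $|Z_l|$ are therefore $O(n^2)$-Lipschitz in $(w,\theta)$. Searching a grid of $n^{O(m)}$ points finds parameters with $s_l\ge-2$ and $|Z_l|\le B_l+1$ for all $l$. By Lemma 1 and (ii),
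$$f(Z_l)+\bar D(Z_l)\ge T_l-7.\tag{8}$$

**Rounding.** Draw independent uniform $\xi_v\in[0,1]$, and let $A_l=\{v:\xi_v\le Z_l(v)\}$. These sets are nested, and $\mathbb E\,F(A_l)$ is the left side of (8). List $A_1$ first, then $A_2\setminus A_1$, and so on, ending with the remaining items. Both $A_l$ and $S_{B_l}$ are prefixes of this list, so
$$F(S_{B_l})\ge F(A_l)-(|A_l|-B_l)_+.$$

We use the following bound from [5]. If $F$ is nonnegative, monotone and submodular with marginal gains in $[0,1]$, and $A$ includes items independently, then
$$\Pr\{F(A)\le\mathbb EF(A)-t\}\le\exp\bigl(-t^2/(2\,\mathbb EF(A))\bigr).$$
Here $\mathbb EF(A_l)\le|Z_l|\le2B_l$. Put $\Lambda=\log(4m/\delta)$, and apply Bernstein's inequality to $|A_l|$ as well. With probability at least $1-\delta/2$, for all $l$,
$$F(A_l)\ge T_l-7-2\sqrt{B_l\Lambda},\qquad|A_l|\le B_l+1+2\sqrt{B_l\Lambda}+\Lambda.$$
This gives $R^\alpha_{B_l}=O(\sqrt{B_l\Lambda})$ when $\Lambda\le B_l$. Otherwise the same bound follows from $R^\alpha_{B_l}\le B_l$.

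The failure probability $e^{-n}$ in Lemma 1 is at most $\delta/2$ unless $\Lambda>n$, in which case the bound is again trivial. The efficient case is Theorem 3(a). The exact case with $\delta=1/2$ gives Theorem 2(a). ∎

### Proof of Theorem 2(b)

Both lower bounds use the following construction. Take a coverage function $g:2^{\mathbf U}\to[0,1]$, measuring the covered fraction of a finite universe, with $g(\{u\})=1/k$ for all $u$ and $|\mathbf U|\ge k$. Take integers $H\ge1$ and $M\ge2$, and prices $1\ge\pi_1\ge\dots\ge\pi_m\ge0$. Put $B_i=kHM^{i-1}$.

The ground set has $m$ groups. Group $\mathbf V_i$ consists of $HM^{i-1}$ disjoint copies of $\mathbf U$, and $g_i(S)$ is the average of $g$ over the intersections of $S$ with these copies. Define
$$D(S)=B_1\Bigl(1-\prod_{i=1}^m(1-g_i(S))\Bigr),\qquad f(v)=1-\pi_i\frac{B_1}{B_i}\quad(v\in\mathbf V_i).$$
Then $D$ is a coverage function on the product of the groups' universes. Also $F(\{v\})\le2$, so halving $f$ and $D$ meets our normalization. We calculate before halving.

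If some $k$ elements of $\mathbf U$ have $g=1$, selecting them in every copy in $\mathbf V_l$ shows that
$$T_\alpha(B_l)\ge B_l+B_1(\alpha-\pi_l).\tag{9}$$

For any ordering, let $x_{il}=|S_{B_l}\cap\mathbf V_i|/B_i$, which is nondecreasing in $l$. Put
$$Q_l=1-\prod_{i\le l}\bigl(1-g_i(S_{B_l})\bigr),\qquad P_l=\sum_{i\le l}\pi_ix_{il},\qquad Q_0=P_0=0.$$
The later groups contribute little, since $\sum_{i>l}g_i(S_{B_l})\le\sum_{i>l}x_{il}\le1/M$. Hence
$$\frac{F(S_{B_l})-B_l}{B_1}\le Q_l-P_l+\frac1M.\tag{10}$$

Now let $\mathbf U$ be a single item and $k=1$, so that $g_i(S_{B_l})=x_{il}$. Choose
$$\pi_i=\frac{m+1-i}{2m}.$$
We claim that $Q_l-P_l\le l/(2m)$ for some $l\in\{1,\dots,m\}$.

Suppose not. We show by induction that $Q_l>l/m$ for all $l\ge1$. Given $Q_{i-1}\ge(i-1)/m$ for all $i\le l$, we have
$$Q_l=\sum_{i\le l}x_{il}\prod_{j<i}(1-x_{jl})\le\sum_{i\le l}x_{il}(1-Q_{i-1})\le2P_l.$$
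Thus $l/(2m)<Q_l-P_l\le Q_l/2$, which completes the induction. But then $Q_m>1$, a contradiction.

For the index $l$ in the claim, (9) and (10) give
$$\frac{R^\alpha_{B_l}}{B_1}\ge\alpha-\pi_l-\frac l{2m}-\frac1M=\alpha-a_m-\frac1M.$$
Take $M\ge2/(\alpha-a_m)$ and halve $f$ and $D$. ∎

**The example for Section 3.** Given $\alpha\in(0,1]$, use this single-item construction with $m=2$, $\pi_1=1-\alpha/2$, $\pi_2=0$ and $M>2/\alpha$. Greedy selection on $f+D$ takes all of $\mathbf V_1$ first, because $1+\alpha/2>1+1/M$. It obtains $F(S_{B_2})=B_2+\alpha B_1/2$. By (9), its $\alpha$-regret is at least $\alpha B_2/(2M)$.

### Proof of Theorem 3(b)

We use [7, Proposition 3.2]. For every $M'>1$ and $0<\varepsilon<1/e$, given $k$ and a normalized unweighted coverage function $g$ whose singleton values all equal $1/k$, it is NP-hard to distinguish the following cases.

- **Yes:** some set of size $k$ has $g(S)=1$.
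- **No:** $g(S)\le1-e^{-|S|/k}+\varepsilon$ whenever $|S|\le M'k$.

With $M'=\log(1/\varepsilon)$, the second bound holds for all $S$, since $g\le1$. We may assume $|\mathbf U|\ge k$.

Use this $g$ in the construction above. To choose the prices, put $p_m=1$ and $p_l=2-1/b_{m-l}$ for $l<m$. Define
$$W_l=\prod_{j<l}(1-p_j),\qquad w_l=p_lW_l,\qquad t_l^*=\sum_{j\le l}p_j,\qquad\pi_l=\frac1{W_l}\sum_{j\ge l}w_je^{-t_j^*}.$$
Then $W_l=\sum_{j\ge l}w_j$. The prices lie in $[0,1]$ and decrease, being tail averages of a decreasing sequence. Since the $p_l$ with $l<m$ are the minimizers in (4), backward induction gives
$$\frac1{W_l}\sum_{j\ge l}w_j\bigl(1-e^{-(t_j^*-t_{l-1}^*)}\bigr)=b_{m-l+1}.$$
In particular, $\sum_lw_l(1-e^{-t_l^*})=b_m$.

Give each ordering the efficiently computable score
$$J=\sum_lw_l\Bigl(\frac{F(S_{B_l})-B_l}{B_1}+\pi_l\Bigr)\le2.$$

*No case.* Let $t_l=\sum_{i\le l}x_{il}$, with $t_0=0$. Jensen's inequality over the copies gives $g_i(S_{B_l})\le1-e^{-x_{il}}+\varepsilon$. Using the tangent at $t_l^*$,
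$$Q_l\le1-e^{-t_l}+m\varepsilon\le1-e^{-t_l^*}+e^{-t_l^*}(t_l-t_l^*)+m\varepsilon.$$
Since prices decrease, $P_l-P_{l-1}\ge\pi_l(t_l-t_{l-1})$. Summation by parts yields
$$\sum_lw_lP_l\ge\sum_lW_l\pi_l(t_l-t_{l-1})=\sum_lw_le^{-t_l^*}t_l.$$
The same summation applied to $t^*$ gives
$$\sum_lw_l\pi_l=\sum_lW_l\pi_l(t_l^*-t_{l-1}^*)=\sum_lw_le^{-t_l^*}t_l^*.$$
Combining these three displays with (10), every ordering has
$$J\le b_m+m\varepsilon+1/M.$$

*Yes case.* By (9), an algorithm with the assumed guarantee, run on the halved instance, has
$$\mathbb EJ\ge\alpha-2\max_lr(B_l)/B_1.$$

Let $\zeta=(\alpha-b_m)/4$. Choose the constants $\varepsilon$ and $M$ so that $m\varepsilon+1/M\le\zeta$. Then choose the constant $H$ so that $\mathbb EJ\ge\alpha-\zeta$ in the Yes case. This is possible because $B_1\ge H$, the ratio $B_m/B_1$ is fixed, and $r(B)=o(B)$.

Since $J\le2$, the event $J>b_m+2\zeta$ has probability bounded away from zero in the Yes case. It never occurs in the No case. Replacing the constants $w_l$ and $\pi_l$ by close rationals preserves these gaps, because all $x_{il}\le M^{m-1}$. The instance has polynomial size, so NP = RP. ∎

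### Proof of Corollary 4

In each of the first $N$ steps, select an unselected item of largest posterior variance. Variances only decrease, so (2) gives $\sigma_N^2(v)\le C_1C_{\mathbf K}/(4N)$ for every $v\notin S_N$.

Let $\hat f(v)$ be $\mu_N(v)$ clipped to $[0,1-D(\{v\})]$, an interval that contains $f(v)$. On the event (1), every set with $|S|\le B_l$ satisfies
$$|f(S)-\hat f(S)|\le N+\tfrac12B_l\sqrt{C_1\beta C_{\mathbf K}/N}.$$

Apply the randomized construction from the proof of Theorems 2(a) and 3(a) to $(\hat f,D)$ on all of $\mathbf V$. Follow the resulting ordering, skipping items already selected. The first $B_l$ selections contain the first $B_l-N$ planned items, so this loses at most $N$. Passing from $\hat f$ to $f$ costs the displayed error twice, once for the plan and once for the benchmark. Adding these losses to the regret of the plan proves the claim. ∎
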